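\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}

\title{A core of bounded dimension for dynamic equivalence\\ of affine and complex polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pomet proved that only a ruled control system can be dynamic equivalent to a system of smaller dimension. We give a partial converse for control-affine systems, smooth or real analytic. If such a system has $n$ states and $n-c$ independent controls, then, around each jet in an open dense set, it is dynamic equivalent to the product of a trivial system and a system with at most $4c^3$ states, however large $n$ is. Its dimension can therefore be lowered there, unless it is already locally static equivalent to such a product. The system is not assumed to be generic or controllable.

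The same holds for holomorphic regular systems of $c$ equations of degree at most $d$ in the velocities, with a bound that depends only on $c$ and $d$. There is no such bound for real quadratic equations, nor for holomorphic equations of unbounded degree.
\end{abstract}

\section{Introduction}

A control system with $n$ states and $m$ controls is an underdetermined system of $c=n-m$ ordinary differential equations. \emph{Static equivalence} changes the state by a diffeomorphism. \emph{Dynamic equivalence} lets the new state depend on finitely many derivatives of the old one, and conversely; it preserves $m$, but it may change $n$. A system is \emph{flat} if it is dynamic equivalent to a \emph{trivial} system, one with no equation.

Rouchon \cite{Rou} and Sluis \cite{Slu} showed that the velocity sets of a flat system are ruled. Pomet \cite{Pom} extended this to arbitrary pairs of systems: a system that is nowhere ruled has the least dimension in its dynamic class, and its equivalences in that dimension are locally static. This says nothing about control-affine systems, nor about complex equations of low degree in many velocities, since these are ruled. How far into such classes can the conclusion be extended? Stackpole \cite{Sta} raised the related question of recognizing the affine systems that come from smaller ones.

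Two answers that hold in every dimension are classical. Around generic points, a strongly accessible affine system with $c=1$ is flat \cite{CLM}, and so is a controllable driftless system with $c=2$ \cite{MR}. These statements do not extend to larger $c$, where non-flat systems occur in all large dimensions. The other results known to us concern special structures, such as driftless systems satisfying involutivity conditions \cite{LF} and null curves of certain constant metrics \cite{LLS}, or they constrain the orders of a given equivalence \cite{CHS}.

We prove a statement that does extend to every $c$ and every affine system. Around generic jets, the system is dynamic equivalent to the product of a trivial system and a \emph{core} with at most $4c^3$ states. Thus, apart from trivial factors, no extension of Pomet's minimality statement can reach an affine system with $n>4c^3$. We prove the same for holomorphic polynomial systems of each fixed degree, whose velocity sets may have arbitrary singularities away from the points considered.

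Several ideas are borrowed. Rewriting polynomials in terms of boundedly many forms of high rank is the method of Schmidt \cite{Sch}, and of Ananyan and Hochster \cite{AH} in their proof of Stillman's conjecture. The universality of such forms was brought out by Kazhdan and Ziegler \cite{KZ}. Our induction on the degree imitates Morin's proof of unirationality; see \cite{HMP,BR}. Its linear subspaces become foliations here. We construct these in the manner of Nash and Gromov \cite{Gro,GroCC}, using G\"unther's device \cite{Gun} against the loss of derivatives.

\paragraph{Outline}
Sections \ref{s-not} and \ref{s-sys} contain notations, definitions and examples. The theorem and its limits are discussed in Section \ref{s-res}, and the proof occupies Section \ref{s-proofs}.

\section{Notations}\label{s-not}

We work in three settings: $C^\infty$ and real analytic, where $\K=\R$, and holomorphic, where $\K=\C$ and time is complex. ``Smooth'' refers to the setting in use.

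The \emph{jet} of a curve $x(\cdot)$ is the sequence of all its derivatives at $t=0$. Jets carry the product topology. A \emph{differential function} of $x$ is a smooth function of $x,\dot x,\dots,x^{(k)}$ for some finite $k$. A \emph{form of degree $e$} is a homogeneous polynomial of degree $e$ in $\dot x$ with smooth coefficients. Forms of degree one are identified with differential $1$-forms.

\section{Systems and equivalence}\label{s-sys}

\subsection{Systems}

\begin{definition}
A (regular) \emph{system with $c$ equations} on a manifold $M$ is a submanifold $\Sigma\subset\T M$ given, near each of its points, by
\begin{equation}\label{e-F}
F_1(x,\dot x)=\dots=F_c(x,\dot x)=0,\qquad \operatorname{rank}\partial F/\partial\dot x=c .
\end{equation}
Its \emph{dimension} is $n=\dim M$. It has \emph{degree at most $d$} if the $F_a$ can be chosen polynomial in $\dot x$, of degree at most $d$, with coefficients smooth in $x$. It is \emph{affine} if this holds with $d=1$.
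\end{definition}

Affine systems are locally the systems $\dot x=X_0(x)+\sum_{i\le n-c}u_iX_i(x)$ with $X_1,\dots,X_{n-c}$ independent. We write $\Sigma_x$ for the velocity set at $x$, and $\Sigma_\infty$ for the set of jets of solutions. The projections $\Sigma_\infty\to\Sigma\to M$ are open maps.

\subsection{Dynamic equivalence and cores}

Two systems are \emph{dynamic equivalent at the jets $\gamma,\gamma'$} if differential functions induce mutually inverse bijections between the germs of solutions with jet in some neighborhood of $\gamma$ and those with jet in some neighborhood of $\gamma'$. This is the notion of \cite{Pom}, over small domains. We use the same words for equations of higher order.

\begin{definition}
The system $\Sigma$ \emph{splits at $\gamma\in\Sigma_\infty$ with core $\Sigma_0$} if it is dynamic equivalent at $\gamma$ to a product $\Sigma_0\times\T\K^k$, in such a way that the state of $\Sigma_0$ is $y=\rho(x)$ for a local submersion $\rho$.
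\end{definition}

The core may be a point. If the core is trivial, then $\Sigma$ is flat at $\gamma$. The jets at which $\Sigma$ splits with a core of dimension at most $N$ form an open set.

\subsection{Examples}\label{s-ex}

\paragraph{1}
The affine system
\[
\dot y_1=y_2,\qquad \dot y_3=y_2^2,\qquad \dot z=y_3+p_1\dot q_1+\dots+p_k\dot q_k
\]
has three equations and dimension $2k+4$. Where $\dot q_1\ne0$, it splits with core $\dot y_3=\dot y_1^2$. The trivial variables are $z,q_1,\dots,q_k,p_2,\dots,p_k$.

\paragraph{2}
The velocity set of the real system $\dot x_1^2+\dots+\dot x_n^2=1$ contains no segment.

\paragraph{3}
The same is true, over $\R$ or $\C$, of $\dot x_1=\dot x_2^2+\dot x_3^3+\dots+\dot x_d^{\,d}$. Indeed, if $v+\lambda w$ satisfies this equation for all small $\lambda$, the coefficients of $\lambda^d,\dots,\lambda$ give successively $w_d=\dots=w_1=0$.

\section{Reduction of the dimension}\label{s-res}

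\subsection{Systems that are not ruled}

The following variant of Pomet's theorem provides our lower bounds. Its proof is the argument of \cite{Hil,Rou,Pom}.

\begin{proposition}\label{p-low}
Let $\Sigma$ have dimension $n$, and suppose that no $\Sigma_x$ contains a segment. If $\Sigma\times\T\K^l$ is dynamic equivalent to $\Sigma_0\times\T\K^k$ at some jets, then $\Sigma_0$ has dimension at least $n$.
\end{proposition}

\begin{proof}
Write $\Sigma_0$ as $\dot y_{\rm I}=f(y,\dot y_{\rm II})$, and let $z$ be the variable of $\K^k$. Then $x=\psi(y,\dot y_{\rm II},\ddot y_{\rm II},\dots,z,\dot z,\dots)$. Suppose that $\psi$ depends on a scalar argument $q$ that is not a component of $y$. We may choose $q$ so that $\psi$ does not depend on $\dot q$. Varying $\dot q$ then fixes $x$ and moves $\dot x$ along a segment with direction $\partial\psi/\partial q$, which is impossible. So $x=\psi(y)$, and the image of $\psi$ has interior points.
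\end{proof}

In particular, Example 1 is nowhere flat.

\subsection{Main idea of the proofs}

Consider affine equations $\theta_a(\dot x)=\beta_a(x)$, $a\le c$. If the $\theta_a$ vanish on the leaves of a foliation of dimension $c$, the coordinates along the leaves appear undifferentiated, and one may hope to solve the equations for them. This succeeds when all nontrivial combinations of the $d\theta_a$ have large rank. If one combination has small rank, Darboux's theorem expresses the corresponding $1$-form through the differentials of a few functions. We put these functions into the core, regard them as given functions of time, and start again on their level sets with one form fewer.

In higher degree, a form of small rank is a short sum of products of forms of lower degree. Forms of large rank vanish on the leaves of a foliation, and so lose one degree when the transverse variables are regarded as given.

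\subsection{The result for general systems}

\begin{theorem}\label{t-main}
Let $\Sigma$ be a regular system with $c\ge1$ equations, of any dimension.
\begin{enumerate}
\item[(a)] If $\Sigma$ is affine, in any of the three settings, then it splits with a core of dimension at most $N=4c^3$ at each jet of an open dense subset of $\Sigma_\infty$.
\item[(b)] If $\Sigma$ is holomorphic and of degree at most $d$, the same holds with an integer $N=N(c,d)$ that depends only on $c$ and $d$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{s-proof}. We first give some consequences and comments.

\paragraph{1}
The theorem yields the announced converse.

\begin{corollary}
At each jet of that open dense set, either $\Sigma$ is dynamic equivalent to a system of smaller dimension, or it is locally static equivalent to the product of a trivial system and a system of dimension at most $N$.
\end{corollary}

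\begin{proof}
Let the core have $c_0$ equations. Locally $\Sigma\subset(\T\rho)^{-1}\Sigma_0$, so $c_0\le c$. If $c_0=c$, these two submanifolds coincide locally, which is the second case. Otherwise the product, which has $n-c$ controls, has dimension $n-c+c_0<n$.
\end{proof}

For $c=1$, the first case is flatness. So, around generic jets, a single holomorphic equation of degree $d$ is flat unless a change of state coordinates makes it an equation in at most $N(1,d)$ unknowns. For any $c$, a system as in the theorem is flat on an open dense set unless, somewhere, a list of at most $N$ independent functions of the state satisfies a nontrivial first order equation of its own.

\paragraph{2}
The hypotheses of (b) are needed. By Proposition \ref{p-low} and Example 2, there is no bound over $\R$ for $c=1$ and $d=2$. The product of $c$ copies of Example 3 shows that $N(c,d)\ge cd$, so the degree has to be bounded.

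\paragraph{3}
We do not determine the best bound in (a), which lies between $c$ and $4c^3$. The bound produced in (b) is very large, and we do not compute it. Nothing is claimed at the exceptional jets.

\section{Proofs}\label{s-proofs}

\subsection{Preliminaries: parameters and rank}\label{s-prel}

A \emph{system with parameters} has \emph{frozen} unknowns $y$, \emph{active} unknowns $x\in\K^\ell$, and equations
\[
f_a(\mu,x,\dot x)=0,\qquad a=1,\dots,b .
\]
Here $\mu$ is a finite list of differential functions of $y$. Each $f_a$ is a smooth function of its arguments, polynomial in $\dot x$ of degree at most a prescribed $d_a\ge1$. Its homogeneous part $G_a$ of degree $d_a$ is its \emph{leading form}. If $d_a=1$, we put $\Omega_a=dG_a$, with $\mu$ held constant.

The system is \emph{flat over $y$} at a jet if an equivalence that leaves $y$ unchanged carries it to the system with no equation in some unknowns $(y,\eta)$. A solution $(\bar y,\bar x)$ is \emph{good} if there are solutions $(\bar y,\tilde x)$, with jets arbitrarily close to its own, at which the system is flat over $y$.

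Our basic operation is to substitute
\begin{equation}\label{e-sub}
x=u(\mu,\xi,\eta),\qquad \partial u/\partial(\xi,\eta)\ \text{invertible},
\end{equation}
and to freeze $\eta$. This is a dynamic equivalence. It gives a system with active unknowns $\xi$ and parameters $(\mu,\dot\mu,\eta,\dot\eta)$, and does not raise the degrees. A solution that is good for the new system is good for the old one.

We say that the forms $G_a$ have \emph{rank at least $R$} at a point if, at that point:
\begin{enumerate}
\item[(i)] each nontrivial linear combination of the $\Omega_a$ has rank at least $R$;
\item[(ii)] for each $e\ge2$, the critical locus of each nontrivial linear combination of the $G_a$ with $d_a=e$ has codimension at least $R$ in the tangent space.
\end{enumerate}
Condition (ii) will only be used over $\C$. Having rank at least $R$ is an open condition. We need four further facts.

\smallskip\noindent
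(F1) \emph{Restriction to a submanifold of codimension $r$ lowers the rank by at most $2r$.} For (i) this is linear algebra. For (ii), $r$ more homogeneous equations cut the critical locus of the restriction down to a subset of the original critical locus.

\smallskip\noindent
(F2) \emph{If the rank exceeds $2b$ everywhere, the $1$-forms among the $G_a$ are independent on an open dense set.} Otherwise $\sum\lambda_aG_a=0$ on some open set, with $\lambda$ smooth and nonzero. Then $\sum\lambda_a\Omega_a=-\sum d\lambda_a\wedge G_a$ has rank at most $2b$.

\smallskip\noindent
(F3) \emph{For all $e\ge2$ and $R$ there is $h(e,R)$ such that each complex homogeneous polynomial of degree $e$, in any number of variables, whose critical locus has codimension less than $R$, is a sum of at most $h(e,R)$ products of two homogeneous polynomials of positive degree.} See \cite{Sch} and \cite[Theorem A]{AH}.

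\smallskip\noindent
(F4) \emph{Let $\pi$ be a polynomial map on a real semialgebraic, or complex constructible, set $X$. A smooth map with values in $\pi(X)$ lifts smoothly to $X$ over some nonempty open set.} Indeed, $\pi(X)$ is a finite union of locally closed analytic submanifolds over which $\pi$ has local analytic sections, and the preimage of one of them has interior points.

\smallskip
Finally, the \emph{data} of a solution $(\bar y,\bar x)$ are the alternating forms $\Omega_a$ at its initial point, together with the polynomials
\[
p_a(\zeta)=f_a\bigl(\bar\mu(0),\bar x(0),\dot{\bar x}(0)+\zeta\bigr).
\]
Thus $p_a(0)=0$ and $\deg p_a\le d_a$. Complex data on a vector space $W$ are \emph{$k$-universal} if their pullbacks by linear maps $\C^k\to W$ are dense in the vector space of all data on $\C^k$ with the same $d_a$. For $k\ge1$, this implies that the $dp_a(0)$ are independent.

\subsection{Proof of Theorem \ref{t-main}}\label{s-proof}

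A \emph{presentation} of $F=(F_1,\dots,F_c)$ on an open subset of $M$ consists of a submersion $y=\rho(x)$ to $\K^\nu$ and forms $G_1,\dots,G_b$, of degrees between $1$ and $d$, such that
\[
F(x,\dot x)=P\bigl(x,\dot y,G(x,\dot x)\bigr),
\]
where $P$ is polynomial in $(\dot y,G)$ with smooth coefficients. Its rank is that of the restrictions of the $G_a$ to the fibers of $\rho$. The theorem rests on four lemmas.

\begin{lemma}\label{l-reg}
Suppose that $d=1$ or that the setting is holomorphic, and let $R(b)$ be any function with positive integer values. There is $N$, depending only on $c$, $d$ and $R$, such that each nonempty open set on which $F$ is defined contains another one on which $F$ has a presentation with $\nu\le N$ and rank at least $R(b)$. If $d=1$ and $R\equiv5c^2$, one can have $b\le c$ and $N=4c^3$.
\end{lemma}

\begin{lemma}\label{l-aff}
Suppose that all $d_a=1$. A solution is good if, at its initial point, the leading forms are independent and have rank at least $2b^2+b$.
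\end{lemma}

\begin{lemma}\label{l-tower}
For each list $d_1,\dots,d_b$ there is $k\ge1$ such that, in the holomorphic setting, a solution is good if $\ell>k$, $\dot{\bar x}(0)\ne0$ and its data are $k$-universal.
\end{lemma}

\begin{lemma}\label{l-univ}
For all $d_1,\dots,d_b$ and $k\ge1$ there is $R>\max(2b,k)$ with the following property. Let $f_a$ be polynomials of degree at most $d_a$ on a complex affine space $V$. Let $W$ be a subspace of its direction, with alternating forms $\Omega_a$ for $d_a=1$. Suppose that the leading forms restricted to $W$ and the $\Omega_a$ satisfy (i) and (ii), and that the linear leading forms are independent on $W$. Then the data $\bigl(f_a(v+\cdot)-f_a(v),\,\Omega_a\bigr)$ on $W$ are $k$-universal for all $v$ outside an algebraic subset of $V$ of codimension greater than $b$.
\end{lemma}

We postpone their proofs and deduce the theorem. Let $\mathcal O\subset\Sigma_\infty$ be open and nonempty, and small enough for one set of equations (\ref{e-F}) to apply. We must find in $\mathcal O$ a jet at which $\Sigma$ splits. The projections being open, we may \emph{shrink} $\mathcal O$ to its part over any nonempty open subset of its image in $\Sigma$ or in $M$.

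\medskip\noindent\emph{The presentation.}
If $d=1$, put $R_0(b)=2b^2+b$. Otherwise let $R_0(b)$ be the largest integer given by Lemma \ref{l-univ} for lists of $b$ degrees at most $d$, with $k$ as in Lemma \ref{l-tower}. After shrinking, Lemma \ref{l-reg} gives a presentation with $\nu\le N$ and rank at least $R_0(b)+2c$. For $d=1$ we have $N=4c^3$, because $R_0(b)+2c\le5c^2$ when $b\le c$.

Choose coordinates $x=(y,\xi)$ and put
\[
\Gamma(x,\dot x)=\bigl(x,\dot y,G(x,\dot x)\bigr),\qquad Z=\{(x,\dot y,w):P(x,\dot y,w)=0\}.
\]
Locally $\Sigma=\Gamma^{-1}(Z)$. The rank condition in (\ref{e-F}) makes $Z$ a manifold of codimension $c$ near the points considered.

We may shrink so that $\Gamma$ is a submersion. Indeed, by (F2) we may assume that the $1$-forms among the $G_a$ are independent on $\ker dy$, and this is enough if $d=1$. If $d>1$, let $V\subset\T_xM$ be an affine space on which $\dot y$ is constant. The fibers of $\Gamma$ in $V$ have codimension at most $b$ at each of their points, so the exceptional set of Lemma \ref{l-univ}, for $W=\ker dy$, is nowhere dense in them. A small move within a fiber keeps us in $\Sigma$ and makes $\Gamma$ a submersion. Then $\Gamma:\Sigma\to Z$ is a submersion as well.

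\medskip\noindent\emph{The core.}
Shrink so that the map $Z\to\T\K^\nu$, $(x,\dot y,w)\mapsto(y,\dot y)$, has constant rank. Its image is locally a submanifold $\Sigma_0$. Since $\Sigma\to\K^\nu$ is a submersion, $\Sigma_0$ is a regular system, with $c_0$ equations, say. Now $Z$ has codimension $c-c_0$ in the product of $\Sigma_0$ with the $(\xi,w)$-space, and submerses onto $\Sigma_0$. Hence we can split the coordinates as $\xi=(\xi',\xi'')$ and $w=(w',w'')$, with $c-c_0$ components in $(\xi'',w'')$, so that $Z$ is given by
\begin{equation}\label{e-graph}
(y,\dot y)\in\Sigma_0,\qquad(\xi'',w'')=\sigma(y,\dot y,\xi',w').
\end{equation}
Extend $\sigma$ smoothly off $\Sigma_0$. Then $\Sigma$ is dynamic equivalent to the following conditions on $(y,w',\xi')$: the curve $y$ solves $\Sigma_0$, and
\begin{equation}\label{e-rel}
G(x,\dot x)-w=0,
\end{equation}
where $\xi''$ and $w''$ are replaced by their values (\ref{e-graph}). In one direction the equivalence is $w=G(x,\dot x)$, and in the other it is given by $\sigma$. If $b=0$, the proof is complete.

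\medskip\noindent\emph{The trivial factor.}
Regard (\ref{e-rel}) as a system with frozen unknowns $(y,w')$ and active unknowns $\xi'$. Its leading forms are the restrictions of the $G_a$ to the submanifolds $S\subset M$ that (\ref{e-graph}) defines for fixed $(y,\dot y,w')$. These have codimension at most $c$ in the fibers of $\rho$, so the rank is at least $R_0(b)$ by (F1). By (F2), the $1$-forms are independent on a dense subset of each $S$, and hence at the points of an open dense subset of $Z$. Shrink to the preimage of that subset.

If $d=1$, Lemma \ref{l-aff} now shows that the solutions with jet in $\mathcal O$ are good. If $d>1$, note that $W=\T_xS$ is constant on each fiber of $\Gamma$. The exceptional set of Lemma \ref{l-univ} for this $W$ has codimension greater than $b$ in $V$. So has the set $\dot\xi'=0$, because $\dim W\ge R_0(b)$. A small move within a fiber avoids both, and Lemma \ref{l-tower} gives a good solution with jet in $\mathcal O$.

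In either case, (\ref{e-rel}) is flat over $(y,w')$ at the jets of arbitrarily close solutions with the same $y$. These still correspond to solutions of $\Sigma$ with jet in $\mathcal O$. Near such a jet, the solutions of (\ref{e-rel}) correspond to arbitrary curves $(y,w',\eta)$. Requiring on both sides that $y$ solve $\Sigma_0$ gives the splitting, with trivial variables $(w',\eta)$. \qed

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{l-reg}]
Start with $\nu=0$ and the $cd$ homogeneous components of positive degree of the $F_a$, zero components included. If the rank is at least $R(b)$ at one point, it is so nearby, and we stop. This is always the case when $b=0$. Otherwise (i), or (ii) for some fixed $e$, fails throughout a nonempty open set. Shrinking that set as needed, we modify the presentation as follows.

Suppose that (ii) fails in degree $e$. By (F3) and (F4), there are smooth $\lambda_a$, not all zero, such that in coordinates $x=(y,\xi)$
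\[
\sum_{d_a=e}\lambda_aG_a=\sum_{l\le h(e,R(b))}A_l(x,\dot\xi)B_l(x,\dot\xi)+\sum_{i\le\nu}\dot y_i\,C_i(x,\dot x),
\]
where $A_l,B_l,C_i$ are forms of degrees between $1$ and $e-1$. Remove a $G_a$ with $\lambda_a\ne0$, and add these forms.

Suppose that (i) fails. By (F4), there are smooth $\lambda_a$, not all zero, such that $\sum\lambda_a\Omega_a$ has rank less than $R(b)$ on the fibers of $\rho$. Put $\theta=\sum\lambda_aG_a$. We may assume that $d\theta$ has constant rank $2r<R(b)+2b$ on the fibers. By the Darboux and Poincar\'e lemmas with parameters, $\theta=dz+\sum_{i\le r}p_i\,dq_i$ on the fibers. Add the $q_i$ to $y$. Add $z$ as well, unless $dz$ lies in the span of $dy$ and $dq$ on an open set. Now $\theta$ is a combination of the new $dy_i$, so we may remove a $G_a$ with $\lambda_a\ne0$. The integer $\nu$ has grown by at most $(R(b)+2b+1)/2$.

Let $b_e$ be the number of forms of degree $e$. Each step lowers $(b_d,\dots,b_1)$ lexicographically. The new value of $(b_d,\dots,b_1,\nu)$ lies in a finite set determined by the old value. By K\"onig's lemma the tree of these numerical possibilities is finite, and this bounds $\nu$. If $d=1$ and $R\equiv5c^2$, there are at most $c$ steps, and each adds at most $(5c^2+2c+1)/2\le4c^2$ functions.
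\end{proof}

\begin{proof}[Proof of Lemma \ref{l-univ}]
Consider the affine maps $A(\zeta)=v+L\zeta$, with $v\in V$ and $L:\C^k\to W$ linear. Define a linear map on $W$ by
\[
T_A(w)=\Bigl(\bigl(df_a(A(\zeta))\,w\bigr)_{a\le b}\,,\ \bigl(\Omega_a(L\zeta,w)\bigr)_{d_a=1}\Bigr).
\]
It takes values in the space $\mathcal E$ of lists made of polynomials in $\zeta$ of degrees at most $d_a-1$, followed by one linear form for each $d_a=1$. If $T_A$ is onto, then so is the differential at $L$ of the pullback of the data at $v$. Indeed, varying the $i$th column of $L$ by $w$ produces the products of $\zeta_i$ with the first components of $T_A(w)$ and, up to sign, its exterior products with the others. The pullback is then a dominant polynomial map, so the data at $v$ are $k$-universal.

Take $R=2(b+\dim\mathcal E)$. For $0\ne\phi\in\mathcal E^*$, we claim that $Z_\phi=\{A:\phi\circ T_A=0\}$ has codimension at least $R/2$. Write $\phi=(\phi_a,\phi'_a)$. Choose an affine function $\lambda(\zeta)$, with linear part $\lambda_1$, such that $\phi_a(\lambda^{d_a-1})\ne0$ whenever $\phi_a\ne0$, and $\phi'_a(\lambda_1)\ne0$ whenever $\phi'_a\ne0$. A generic $\lambda$ will do, since the powers $\lambda^{d_a-1}$ span the polynomials of degree at most $d_a-1$.

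For fixed $A$, consider the polynomial map $W\to W^*$, $z\mapsto\phi\circ T_{A+\lambda z}$. There are three cases.
\begin{itemize}
\item Some $\phi_a$ with $d_a\ge3$ is nonzero. The top homogeneous part of the map is then the gradient of a nontrivial combination of leading forms of equal degree. By (ii), it vanishes on a set of codimension at least $R$.
\item This is not so, but some $\phi_a$ with $d_a=2$, or some $\phi'_a$, is nonzero. The top part is then a bilinear form on $W$ whose symmetric or alternating part has rank at least $R$. Its own rank is at least $R/2$.
\item Otherwise the map is a nonzero constant, by independence of the linear leading forms.
\end{itemize}
The zero set of a polynomial map has dimension at most that of the zero set of its top part, as one sees on the hyperplane at infinity. So $Z_\phi$ meets each coset $A+\lambda W$ in codimension at least $R/2$, which proves the claim.

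Letting $\phi$ range over $\mathbb P(\mathcal E^*)$, we see that $T_A$ is onto outside a set of codimension at least $R/2-\dim\mathcal E+1=b+1$. The $v$ for which $T_A$ is onto for no $L$ therefore form an algebraic set of codimension at least $b+1$.
\end{proof}

The two remaining lemmas require the solution of a partial differential equation. Let $\xi\in\K^p$ be part of a list of variables $v\in\K^q$. Let $\zeta\in\K^p$ be an indeterminate, and put $\delta=\sum\zeta_i\,\partial/\partial\xi_i$. The unknown $w=(A,B)$ is a pair of vector valued polynomials in $\zeta$, homogeneous of degrees $e-1$ and $e$, with coefficients depending on $v$. We identify $w$ with its list of coefficients, so that $\delta w$ is a list of linear forms in $\zeta$.

\begin{lemma}\label{l-pde}
Let $R_j(v,w,\pi,\zeta)$ be polynomials in $(\pi,\zeta)$, homogeneous of degree $e\ge1$. Suppose that their coefficients are smooth on a fixed neighborhood of $(v,w)=0$, and that each derivative of these coefficients tends to zero uniformly there. Then, for large $j$, the equation
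\begin{equation}\label{e-pde}
\delta A+B+R_j(v,w,\delta w,\zeta)=0
\end{equation}
has a smooth germ of solution $w_j$ with $w_j(0)=0$, such that each Taylor coefficient of $w_j$ at $0$ tends to zero.
\end{lemma}

\begin{proof}
We follow \cite{Gun}. Take $v$ real; in the holomorphic setting, $w$ keeps complex values. Let $\chi$ be a $C^\infty$ cutoff function with small support, equal to $1$ near $0$, and regard $S=\chi R_j$ as defined on the torus $\R^q/\mathbb Z^q$. The third derivatives of $w$ enter $(1-\Delta)S(v,w,\delta w,\zeta)$ only through
\[
-S_\pi\cdot\delta\Delta w=\delta(-S_\pi\cdot\Delta w)+(\delta S_\pi)\cdot\Delta w .
\]
Hence
\begin{equation}\label{e-gun}
(1-\Delta)S(v,w,\delta w,\zeta)=\delta N'_j[w]+N''_j[w],
\end{equation}
where $N'_j,N''_j$ have degrees $e-1,e$ in $\zeta$. The pair $N_j=(N'_j,N''_j)$ is a $C^\infty$ function of $v$ and the $2$-jet of $w$, and it tends to zero with all derivatives on compact sets.

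For a constant $w_0=(A_0,B_0)$, the pair
\[
E(w_0)=\Bigl(A_0-\frac1e\sum\xi_i\frac{\partial B_0}{\partial\zeta_i}\,,\ B_0\Bigr)
\]
solves $\delta A+B=0$ and has value $w_0$ at $0$. Put $Qw=w-\chi E(w(0))$. By the Schauder estimates, for each $r\ge2$ and all large $j$, the map
\[
w\longmapsto-Q(1-\Delta)^{-1}N_j[w]
\]
is a contraction of a small fixed ball in $C^{r,1/2}$. By uniqueness for $r=2$, its fixed point $w_j$ does not depend on $r$. It vanishes at $0$ and tends to zero in each of these spaces.

By (\ref{e-gun}), the pair $(\hat A,\hat B)=-(1-\Delta)^{-1}N_j[w_j]$ satisfies $\delta\hat A+\hat B+S(v,w_j,\delta w_j,\zeta)=0$. As $Q$ does not alter $\delta A+B$ near $0$, equation (\ref{e-pde}) holds there.

Near $0$, the function $(1-\Delta)w_j+N_j[w_j]$ is a polynomial in $v$. For large $j$, this is a determined elliptic system for $w_j$. By elliptic regularity, $w_j$ is $C^\infty$, and it is real analytic when the system is \cite{Mor}. In the holomorphic setting, its complexification solves (\ref{e-pde}).
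\end{proof}

\begin{proof}[Proof of Lemma \ref{l-aff}]
Write $\theta_a$ for the leading forms, and $V_0$ for their common kernel at the initial point. On $V_0$, each nontrivial combination of the $\Omega_a$ has rank at least $2b^2-b$.

We first choose $e_1,\dots,e_b\in V_0$ such that $\Omega_a(e_i,e_j)=0$ and the $b^2$ covectors $\Omega_a(e_i,\cdot)$ are independent on $V_0$. (They span a regular isotropic plane in the sense of \cite{GroCC}.) Suppose that $k<b$ vectors are chosen, and let $V_k\subset V_0$ be the common kernel of their $bk$ covectors. On $V_k$, each nontrivial combination has rank at least $2b^2-b-2bk\ge b$. The kernels of these combinations thus have codimension at least $b$ and depend on $b-1$ parameters, so they do not cover $V_k$. Any $e_{k+1}\in V_k$ outside them will do.

Take vectors in $V_0$ dual to the $b^2$ covectors, and vectors dual to the $\theta_a$. Together with the $e_i$, they are independent. By a linear substitution (\ref{e-sub}), keep only their span active. It has coordinates $s\in\K^b$ along the $e_i$, $r=(r_1,\dots,r_b)\in(\K^b)^b$ and $z\in\K^b$. Center these coordinates and $\mu$ at the initial point. After adding quadratic terms to $z$, we have, for $\mu=0$,
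\[
\theta_a=dz_a-r_a\cdot ds+\kappa_a+O(2).
\]
Here $\kappa_a$ is a constant combination of terms $r\,dr$, $z\,ds$, $z\,dr$ and $z\,dz$, and the coefficients of $O(2)$ vanish to second order. Replace $(s,r,z,\mu)$ by $(\eps^2s,\eps^3r,\eps^5z,\eps^4\mu)$, and divide the equations by $\eps^5$. As $\eps=1/j\to0$, the forms tend to $\theta^0_a=dz_a-r_a\cdot ds$ with all derivatives on compact sets.

With $\eta=(\hat r,\hat z)$, consider the map $u(\mu,s,\eta)$ that keeps $s$ and is given by
\[
z_a=\hat z_a+\hat r_a\cdot s+A_a,\qquad r_a\cdot\zeta=\hat r_a\cdot\zeta-B_a(\zeta).
\]
Let $\delta$ be taken with respect to $s$. Then $\theta^0_a(\delta u)=\delta A_a+B_a$. So Lemma \ref{l-pde}, with $e=1$, gives for small $\eps$ a substitution (\ref{e-sub}) that fixes the origin and removes $\dot s$ from the equations. They become
\[
g:=C(\mu,s,\eta)\,\dot\eta+g_0(\mu,\dot\mu,s,\eta)=0 .
\]
As $\eps\to0$, the Taylor coefficients of $(C\dot\eta)_a$ tend to those of $\dot{\hat z}_a+s\cdot\dot{\hat r}_a$. Fix $\eps$ so small that, at the origin, $\partial g/\partial\dot{\hat z}$ is invertible and
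\[
\dot\eta\longmapsto(C\dot\eta,\ \partial_sC\,\dot\eta)\in\K^b\times\K^{b\times b}
\]
is an isomorphism.

Now perturb the given solution. Add $tv$ to $\hat r(t)$, with $v\in\K^{b\times b}$ small. Keep $s(\cdot)$, $\hat z(0)$ and the frozen unknowns, and solve the differential equation $g=0$ for $\hat z$. The jet of the new solution depends continuously on $v$. By the isomorphism above, $\partial g/\partial s$ at $t=0$ is a bijective affine function of $v$. It is therefore an invertible matrix for arbitrarily small values of $v$. At such a jet, $g=0$ just determines $s$ as a function of $(\mu,\dot\mu,\eta,\dot\eta)$, so the system is flat over the frozen unknowns.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-tower}]
Let $d=\max d_a$. We define model data on spaces $\C^{\ell_1}\subset\dots\subset\C^{\ell_d}$, and take $k=\ell_d$.

\emph{The models.}
Let $\C^{\ell_1}$ be the sum of $\C^b$ and $b$ copies of $\C^{4b^2}$. Let $p^1_a$ be the $a$th coordinate of $\C^b$, and $\varpi_a$ a symplectic form on the $a$th copy, extended by zero. In every model, the form $\Omega_a$ for $d_a=1$ is $\varpi_a$, again extended by zero.

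For $e\ge2$, the space $\C^{\ell_e}$ has coordinates $\xi\in\C^{\ell_{e-1}}$, $g_J$, $\alpha_{aI}$ and $\beta_{aJ}$. Here $a$ runs over the indices with $d_a\ge e$, while $I$ and $J$ index the monomials in $\xi$ of degrees $e-1$ and $e$. Fix factorizations $\xi^J=q_J(\xi)\,\xi^{J'}$, with $q_J$ a quadratic monomial. Put $p^e_a=p^{e-1}_a(\dot\xi)$ if $d_a<e$. Otherwise put
\[
p^e_a=p^{e-1}_a(\dot\xi)+H_a,\qquad
H_a=\sum_I\dot\alpha_{aI}\,\dot\xi^I+\sum_J\dot\beta_{aJ}\,\dot g_J\,\dot\xi^{J'} .
\]

A \emph{sequence of level $e$} is a sequence of systems $f^j$, obtained from the given one by substitutions (\ref{e-sub}), with $\ell_e$ active unknowns and a fixed number of parameters. We require that $\deg f^j_a\le\min(d_a,e)$, and that along the given solution $\dot{\bar\mu}(0)\ne0$. We also require that its data tend to the model on $\C^{\ell_e}$, where only the original indices with $d_a=1$ contribute an $\Omega_a$.

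By universality, there are linear maps $L_j:\C^k\to\C^\ell$ along which the pullbacks of the data tend to the model. Since $\ell>k$, a small perturbation makes $L_j$ injective with $\dot{\bar x}(0)$ outside its image. Keeping only that image active gives a sequence of level $d$. The velocity of the newly frozen coordinates is nonzero, as required.

\emph{From level $e\ge2$ to level $e-1$.}
Let $\tau$ be the first component of $\mu$. An affine change of the list $\mu$ gives $\bar\mu(0)=0$ and $\dot{\bar\mu}(0)=(1,0,\dots,0)$. Subtracting an affine function of $\tau$ from $x$ then gives $\bar x(0)=\dot{\bar x}(0)=0$. The data are unchanged, and $p^j_a=f^j_a(0,0,\cdot)$. Choose $\eps_j>0$ so small that the coefficients of $f^j_a(\eps_j\mu,\eps_jx,\cdot)$ tend to those of $p^e_a$, uniformly on compact sets.

With $\eta=(g,\alpha,\beta)$, put
\[
u^0(\mu,\xi,\eta)=\bigl(\xi,\ g+q(\xi),\ \alpha+\alpha^0,\ \beta\bigr),
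\]
where $\alpha^0=0$ if $e>2$, and $\sum_i\alpha^0_{ai}\zeta_i=\tau\,\varpi_a(\xi,\zeta)$ if $e=2$. Then $H_a(\delta u^0)=0$, because $\varpi_a(\zeta,\zeta)=0$. Let $u=u^0+(0,0,\tilde\alpha,\tilde\beta)$. Since $\delta^2q_J=2q_J(\zeta)$, we have exactly $H_a(\delta u)=\delta A_a+B_a$, with
\[
A_a=\sum_I\tilde\alpha_{aI}\zeta^I+\sum_J\tilde\beta_{aJ}\,(\delta q_J)\,\zeta^{J'},\qquad
B_a=-2\sum_J\tilde\beta_{aJ}\zeta^J .
\]
These relations give $(\tilde\alpha,\tilde\beta)$ linearly in terms of $w=(A,B)$, with coefficients polynomial in $\xi$. The requirement that the part of degree $e$ of $f^j_a(\eps_j\mu,\eps_ju,\cdot)$ vanish on $\delta u$, for all $a$ with $d_a\ge e$, therefore has the form (\ref{e-pde}). Lemma \ref{l-pde} gives solutions $u_j$, with $u_j(0)=0$, whose Taylor coefficients tend to those of $u^0$.

Substitute $x=\eps_ju_j(\mu/\eps_j,\xi/\eps_j,\eta/\eps_j)$ and freeze $\eta$. The terms of degree $e$ in $\dot\xi$ disappear. The new data are the pullbacks of the old ones by $\partial_\xi u_j(0)$, which tends to the inclusion $\C^{\ell_{e-1}}\subset\C^{\ell_e}$. We have obtained a sequence of level $e-1$.

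\emph{Level one.}
The equations are now affine in the velocities. Let $\theta^j_a$ be their leading $1$-forms. At the initial point, $\theta^j_a\to p^1_a$, and $d\theta^j_a\to\varpi_a$ if $d_a=1$.

It remains to compute $d\theta^j_a$ when $d_a\ge2$, in the notation of the step $e=2$. Since $\dot{\bar x}(0)=0$ and $\partial_\tau u^0(0)=0$, the initial velocity of $(\xi,\eta)$ tends to zero. Fix the new parameters at their initial values and put $\tilde\xi=\xi/\eps_j$. As functions of $(\tilde\xi,\dot\xi)$, the new equations have Taylor coefficients tending to those of
\[
p^2_a\bigl(\partial_\xi u^0\,\dot\xi+\partial_\tau u^0\bigr)\big|_{(0,\tilde\xi,0)}
=p^1_a(\dot\xi)+\varpi_a(\tilde\xi,\dot\xi).
\]
Hence $\eps_j\,d\theta^j_a\to2\varpi_a$ at the initial point.

Each nontrivial combination of the $\varpi_a$ has rank at least $4b^2\ge2b^2+b$. This property is open, and is unaffected by rescaling the forms separately. So Lemma \ref{l-aff} applies for large $j$, and the given solution is good.
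\end{proof}

\end{document}
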